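\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\bR{\mathbb{R}}
\newcommand\sC{\mathcal{C}}
\newcommand\sF{\mathcal{F}}
\newcommand\sG{\mathcal{G}}
\newcommand\sH{\mathcal{H}}
\newcommand\sM{\mathcal{M}}
\newcommand\sT{\mathcal{T}}
\newcommand{\ls}{\langle}
\newcommand{\rs}{\rangle}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{Dimension-free convex sparse recovery at every restricted conditioning: a study of the price of convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 1-norm recovers all $k$-sparse vectors when the restricted isometry constant of order $2k$ is below $1/\sqrt2$, and no coercive convex regularizer chosen independently of the measurement operator improves this threshold. Non-convex methods work for every constant below $1$. We study what convexity costs when the regularizer may use approximate knowledge of the operator. For every matrix with finite restricted conditioning $\gamma$ of order $2k$, we construct a norm that gives uniform, stable and robust recovery for all operators in a neighborhood of that matrix. The radius of the neighborhood is at least $\exp(-C\gamma\log^2(2\gamma))$, whatever the dimension and the sparsity. An exponential loss cannot be avoided: for some matrices, every convex function fails within distance $C\exp(-c\sqrt\gamma)$, while non-convex recovery tolerates any distance below $\gamma^{-1/2}$. The same two bounds hold for the best restricted isometry constant that convex regularization can guarantee for sparsity in a dictionary of restricted conditioning $\gamma$.
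\end{abstract}

\section{Introduction}
An unknown vector $x_0$ in the set $\Sigma_k\subset\bR^n$ of $k$-sparse vectors, $n\ge 2k$, is observed through
\begin{equation}
y=Mx_0,
\end{equation}
where $M$ is a matrix. It is estimated by
\begin{equation}\label{eq:min}
x^*\in\arg\min_{Mx=y}R(x).
\end{equation}
Recovery is \emph{uniform} if every $x_0\in\Sigma_k$ is the only solution of \eqref{eq:min}. Traonmilin and Vaiter \cite{TV} proposed to choose the regularizer $R$ by maximizing a \emph{compliance measure}, which quantifies the set of operators for which recovery is uniform. One of their measures rests on the restricted conditioning
\begin{equation}\label{eq:gamma}
\gamma(M):=\frac{\max\{\|Mx\|_2^2: x\in\Sigma_{2k},\ \|x\|_2=1\}}{\min\{\|Mx\|_2^2: x\in\Sigma_{2k},\ \|x\|_2=1\}} .
\end{equation}
This number is finite exactly when $M$ is injective on $\Sigma_k$. After rescaling, $M$ then has the restricted isometry property (RIP) of order $2k$ with constant $(\gamma-1)/(\gamma+1)$. We call $M$ \emph{normalized} if the numerator in \eqref{eq:gamma} equals $1$.

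The $\ell^1$-norm gives uniform recovery when the RIP constant is below $1/\sqrt2$, that is, when $\gamma<3+2\sqrt2$ \cite{CZ}. This threshold is sharp for large $k$ \cite{DG}. Weights do not raise it \cite{TV}, and neither does any other coercive convex regularizer \cite{TGV}. For larger $\gamma$, guarantees for the $\ell^1$-norm need conditioning of order about $\gamma k$ (see e.g.\ \cite[Proposition 4]{Foucart}). In contrast, non-convex $\ell^p$ penalties work at order $2k$ for every finite $\gamma$ \cite{Sun}. We ask how much of this gap is due to convexity. Throughout, $\sC$ is the class of all real-valued convex functions, and $C,c$ denote positive absolute constants.

\subsection{Best regularizer with respect to a class of operators}
The thresholds above concern regularizers that ignore $M$. The article \cite{TV} also formulates, and then leaves aside, the problem in which $M$ is known to belong to a class $\sM$ and $R$ may depend on $\sM$.

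If $\sM$ consists of one operator, injective on $\Sigma_k$, the problem is easy. Take the norm whose unit ball is the convex hull of the atoms $\{x\in\Sigma_k:\|Mx\|_2\le1\}$. If $\|Mx_0\|_2=1$, strict convexity of the Euclidean ball forces every atom in a decomposition of $x^*$ to have image $Mx_0$, hence to equal $x_0$. This argument uses the exact value of $M$. It says nothing when $M$ is only known to be close to a reference matrix $D$, or when $M=\Phi D$ for a known dictionary $D$ and an unknown operator $\Phi$. These are the two classes that we consider.

For dictionaries, $\ell^1$-synthesis works when $D$ is well conditioned \cite{RSV}. If $D$ has full spark, it requires $D$ itself to have the $\ell^1$ null space property \cite{CWW}. Guarantees for $\ell^1$-analysis \cite{CENR} concern signals with compressible analysis coefficients, which is a different model. Penalties adapted to the operator have been proposed, both convex \cite{GOB} and non-convex \cite{Soubies}. Known lower bounds apply to particular families, such as separable penalties \cite{ZWJ} and the preconditioned Lasso \cite{KKMR}, or to convex penalties chosen before a random design is drawn \cite{CM,TYR}. To our knowledge, it was not known whether finite conditioning of order $2k$ implies any dimension-free guarantee for convex regularization on these classes.

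\subsection{Compliance measures}
For a model $\Sigma$, the set of descent vectors of $R$ is
\[
\sT_R(\Sigma):=\{z: R(x+z)\le R(x)\text{ for some }x\in\Sigma\}.
\]
Recovery of $\Sigma$ is uniform if and only if $\ker M\cap\sT_R(\Sigma)=\{0\}$.

\begin{definition}[Margin]
The margin of $R$ at a normalized matrix $D$ is
\begin{equation}
A_D(R):=\inf_{z\in\sT_R(\Sigma_k)\setminus\{0\}}\frac{\|Dz\|_2}{\|z\|_2}.
\end{equation}
\end{definition}

The margin is the distance, in operator norm, from $D$ to the set of matrices for which uniform recovery with $R$ fails. Indeed, no closer matrix annihilates a nonzero descent vector $z$, while $D(I-\Pi_z)$ does, where $\Pi_z$ is the orthogonal projection onto $\bR z$. So $A_D(R)$ is the radius of the largest open ball $\sM$ around $D$ on which $R$ succeeds. The same quantity appears as a minimum gain in \cite{CRPW} and through Renegar's condition number in \cite{ALW,RBA}. The characteristic function of $\Sigma_k$ has margin $\gamma(D)^{-1/2}$.

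Our second measure is the sharp RIP constant of \cite{TV}. For a model $\Sigma$ in a Euclidean space $\sH$,
\begin{equation}
\delta^{sharp}_\Sigma(R):=\inf_{\Phi:\ \ker\Phi\cap\sT_R(\Sigma)\ne\{0\}}\delta(\Phi),
\qquad
\delta(\Phi):=\sup_{f\in(\Sigma-\Sigma)\setminus\{0\}}\left|\frac{\|\Phi f\|_2^2}{\|f\|_2^2}-1\right| .
\end{equation}
The characteristic function of $\Sigma$ reaches the value $1$.

\subsection{Results on the best convex regularizer}
We bound the suprema of these measures over the whole class $\sC$.
\begin{enumerate}
\item In Section~\ref{sec:upper}, we construct, for every $D$ with $\gamma=\gamma(D)<\infty$, a norm with margin at least $\exp(-C\gamma\log^2(2\gamma))$ (Theorem~\ref{th:main}). Its stability and robustness constants also depend on $\gamma$ alone.
\item In Section~\ref{sec:lower}, we construct matrices at which every convex function has margin at most $C\exp(-c\sqrt\gamma)$ (Theorem~\ref{th:lower}). No computational restriction is placed on the function. Thus the best guaranteed margin is $\exp(-\gamma^{\Theta(1)})$ as $\gamma\to\infty$. For a given sparsity $k\ge3$ and large $\gamma$, it is $\gamma^{-\Theta(k)}$ (Corollary~\ref{cor:law}).
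\item In Section~\ref{sec:other}, we transfer both dimension-free bounds to $\delta^{sharp}_\Sigma$ for sparsity in a dictionary (Theorem~\ref{th:rip}). We also show that the $\ell^1$-norm does not always maximize the probability of uniform recovery with a random kernel (Proposition~\ref{prop:gauss}).
\end{enumerate}

\section{A norm for every restricted conditioning}\label{sec:upper}
Our main result says that finite conditioning of order $2k$ implies a robust null space property, once the $\ell^1$-norm is replaced by a suitable equivalent norm.

\begin{theorem}\label{th:main}
Let $D$ be normalized with $\gamma=\gamma(D)<\infty$. There are a norm $R$ on $\bR^n$ and a constant
\begin{equation}\label{eq:K}
K\le(2\gamma)^{C\min\{k,\ \gamma\log(2\gamma)\}}
\end{equation}
such that $\|\cdot\|_1\le R\le K\|\cdot\|_1$ and, for all $x\in\Sigma_k$ and $z\in\bR^n$,
\begin{equation}\label{eq:main}
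R(x+z)\ge R(x)+\|z\|_1+\sqrt k\,\|z\|_2-K\sqrt k\,\|Dz\|_2 .
\end{equation}
In particular, $A_D(R)\ge1/K$.
\end{theorem}

The same norm serves every operator whose Gram matrix is close to that of $D$ on sparse vectors. Such an operator may have far fewer rows than $D$. We write $\sigma_k(x_0)$ for the $\ell^1$ distance from $x_0$ to $\Sigma_k$.

\begin{corollary}\label{cor:stable}
Let $D,R,K$ be as in Theorem~\ref{th:main}. Suppose that
\begin{equation}\label{eq:close}
\big|\|Mx\|_2^2-\|Dx\|_2^2\big|\le\frac{\|x\|_2^2}{4K^2}\qquad\text{for all }x\in\Sigma_{2k}.
\end{equation}
If $x_0\in\bR^n$ and $\|y-Mx_0\|_2\le\varepsilon$, then every minimizer $x^*$ of $R$ on $\{x:\|Mx-y\|_2\le\varepsilon\}$ satisfies
\[
\|x^*-x_0\|_2+\frac{\|x^*-x_0\|_1}{\sqrt k}\le4K\left(\varepsilon+\frac{\sigma_k(x_0)}{\sqrt k}\right).
\]
\end{corollary}

The construction identifies part of the support, projects out the corresponding columns, and starts again with a smaller sparsity. Proceeding by stages is familiar from non-convex support detection \cite{WY}. Here all stages must be carried out by one convex function. The principle of passing to an equivalent norm with better geometry goes back to renorming theory \cite{Enflo}.

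Fix $k$ and $\gamma$, and set
\[
a:=\frac1{4\sqrt\gamma},\qquad H:=\frac{128}{a^2}=2048\gamma .
\]

\begin{definition}[Type]
Let $s\in\{1,\dots,k\}$ and let $q\in[k/(4\gamma),k/4]$ be a real number. A matrix $E$ has type $(s,q)$ if
\begin{equation}\label{eq:type}
a\|x\|_2\le\|Ex\|_2\le\|x\|_2\qquad\text{whenever }|\supp x|\le2s+2q .
\end{equation}
\end{definition}

We will see that $D/\sqrt2$ has type $(k,k/(4\gamma))$. The key lemma assigns a convex score $F_T$ to each candidate partial support $T$. Either most of $T$ lies in the support of $x$, or the score of $T$ falls short of the best score in proportion to the mass of $x$ outside $T$.

\begin{lemma}[Selection]\label{lem:select}
Let $E$ have type $(s,q)$ and put $r:=q/(4H)$. There is a nonempty family $\sF$ of index sets of size at most $s+q$, and there are seminorms $F_T$, $T\in\sF$, with
\[
F_T(z)\le\min\{\|z\|_1,\sqrt k\,\|Ez\|_2\},
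\]
that have the following property. Put $F:=\max_{T\in\sF}F_T$. For every $x\in\Sigma_s$ and $T\in\sF$, at least one of these statements holds:
\begin{enumerate}
\item[(a)] $|T|\ge r$ and $|T\cap\supp x|\ge\frac34|T|$;
\item[(b)] $\|x_{T^c}\|_1\le H^7\big(F(x)-F_T(x)\big)$.
\end{enumerate}
\end{lemma}

The regularizer is then built as $\max_T[LF_T(x)+R_T(x_{T^c})]$, where $R_T$ solves the reduced problem and $L$ is large. Each stage multiplies the constants by a power of $\gamma$, and there are $O(\gamma\log(2\gamma))$ stages.

\section{The exponential price of convexity}\label{sec:lower}
A loss at every stage is forced by convexity itself.

\begin{theorem}\label{th:lower}
For all integers $k\ge3$ and $d\ge2$, there is a normalized matrix $D$ with $\gamma(D)\le72k^2d$ such that
\begin{equation}
\sup_{R\in\sC}A_D(R)\le4\sqrt k\left(\frac2d\right)^{(k-2)/2}.
\end{equation}
\end{theorem}

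The columns of $D$ are arranged along a tree. A positive margin forces the regularizer to be large on one coordinate at each leaf. Relations in the kernel of $D$ then add these values up along the tree. Only one unit of sparsity per level is needed to do so, as in the pebbling of trees \cite{PH}.

To compare the two theorems, define
\[
A^*(k,\gamma):=\inf_{D}\ \sup_{R\in\sC}A_D(R),
\]
where $D$ ranges over normalized matrices of any size whose conditioning of order $2k$ is at most $\gamma$. Without the convexity constraint, this quantity would be $\gamma^{-1/2}$.

\begin{corollary}\label{cor:law}
For every $\gamma\ge1$,
\begin{equation}
e^{-C\gamma\log^2(2\gamma)}\le\inf_{k\ge1}A^*(k,\gamma)\le Ce^{-c\sqrt\gamma}.
\end{equation}
If $k\ge3$ and $\gamma\ge Ck^4$, then $\gamma^{-Ck}\le A^*(k,\gamma)\le\gamma^{-ck}$.
\end{corollary}

\section{Compliance measures that depend on the model only}\label{sec:other}
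We now return to the main setting of \cite{TV}, where the regularizer depends on the model but not on the measurement operator.

\subsection{Compliance measures based on the RIP}
The design of convex regularizers with a good RIP constant for a given model was raised in \cite[Section 7]{TG} and is the goal of \cite{TV,TGV}. We consider the model $\Sigma=D\Sigma_k$ of signals that are $k$-sparse in a dictionary $D$, inside the space $\sH=\operatorname{range}(D)$. Set
\[
\delta^*(\gamma):=\inf_{k\ge1}\ \inf_{D:\ \gamma(D)\le\gamma}\ \sup_{R\in\sC}\delta^{sharp}_{D\Sigma_k}(R).
\]

\begin{theorem}\label{th:rip}
For every $\gamma\ge1$,
\begin{equation}
e^{-C\gamma\log^2(2\gamma)}\le\delta^*(\gamma)\le Ce^{-c\sqrt\gamma}.
\end{equation}
The lower bound is achieved by norms. The upper bound already holds for measurement operators that are orthogonal projections with a one-dimensional kernel.
\end{theorem}

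So every dictionary of bounded conditioning has a convex regularizer with a dimension-free RIP guarantee on the secant set, even when $\ell^1$ minimization cannot identify sparse representations in that dictionary.

\subsection{Compliance measures based on random kernels}
Let $P_m(R)$ be the probability that $R$ gives uniform recovery of $\Sigma_k$ for an $m\times n$ standard Gaussian matrix. For norms and $m=n-1$, this is the volume measure of \cite{TV}. It was shown there that the $\ell^1$-norm maximizes it among weighted $\ell^1$-norms when $(n,k)=(3,1)$. Kernels of higher dimension are discussed in \cite[Remark 3]{TGV}. For these, the optimality of the $\ell^1$-norm can fail.

\begin{proposition}\label{prop:gauss}
\begin{enumerate}
\item[(i)] Let $k$ be even and $2k\le m<\frac{k}{2\log9}\log\frac n{2k}$. Then $P_m$ vanishes at every weighted $\ell^1$-norm and is positive at some norm.
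\item[(ii)] Let $\kappa>0$ and $m\ge2k+\kappa k\log(en/k)$. Let $D$ be an $m\times n$ standard Gaussian matrix, rescaled to be normalized. With probability at least $1-2e^{-m}$, the constant $K$ of Theorem~\ref{th:main} is bounded by a function of $\kappa$ alone.
\end{enumerate}
\end{proposition}

The two ranges overlap when $\kappa$ is small and $n/k$ is large. Hence the norm in Theorem~\ref{th:main} cannot in general be a weighted $\ell^1$-norm, even with weights that depend on $D$.

\section{Discussion and future work}
The threshold $1/\sqrt2$ comes from asking one convex function to serve all operators. If the operator is known up to a small dimension-free error, convex regularization works for every RIP constant below $1$. Convexity still has a cost: the error that can be tolerated is exponentially small in a power of the conditioning, whereas it is polynomially small for non-convex recovery.

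Several questions remain. We have not determined the exact power, which lies between $1/2$ and $1$. The dimension of the matrices in Theorem~\ref{th:lower} is doubly exponential in $k$, so a constant $K$ polynomial in $\gamma$ and $\log n$ is not excluded. The norm of Theorem~\ref{th:main} is defined by a maximum over a very large family, and we do not claim that it can be evaluated efficiently. Finally, our induction uses the fact that deleting support coordinates lowers the sparsity exactly. An extension to low-rank matrices would have to deal with singular subspaces that are known only approximately.

\section{Annex}
All proofs are collected here. We use the following standard fact. If a vector $z$ is cut into consecutive blocks $z^1,z^2,\dots$ of $b$ coordinates, in order of decreasing magnitude, then $\|z^{i+1}\|_2\le\|z^i\|_1/\sqrt b$. Therefore
\begin{equation}\label{eq:blocks}
\sum_{i\ge2}\|z^i\|_2\le\|z\|_1/\sqrt b .
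\end{equation}

\subsection{Proofs for Section~\ref{sec:upper}}

\subsubsection{The selection lemma}
\begin{proof}[Proof of Lemma~\ref{lem:select}]
Set
\[
\beta:=\frac q{32k},\qquad\rho^2:=\frac{r\beta^2}{300H^2},\qquad\phi(t):=H\big(|t|-\tfrac12\big)_+^2 .
\]
The function $\phi$ is convex and $\phi'$ is $2H$-Lipschitz. On $[-1,1]$ we have $\phi\le H/4$, $|\phi'|\le H$ and $\phi(t)\le t\phi'(t)$. Define
\[
\Psi(\lambda):=\tfrac12\|\lambda\|_2^2+\sum_j\phi\big((E^\top\lambda)_j\big),\qquad
\Lambda:=\{\lambda:\Psi(\lambda)\le q/8,\ \|E^\top\lambda\|_\infty\le1\},
\]
and $F(x):=\max_{\lambda\in\Lambda}\ls\lambda,Ex\rs$. The set $\Lambda$ is compact, convex and symmetric, and $\|\lambda\|_2^2\le q/4$ on $\Lambda$. The upper bound in \eqref{eq:type} gives, for every $\lambda$,
\begin{equation}\label{eq:dual}
\|(E^\top\lambda)_J\|_2\le\|\lambda\|_2\qquad\text{if }|J|\le2s+2q .
\end{equation}
Applying this with $|J|=\lfloor q\rfloor+1$ shows that, for $\lambda\in\Lambda$, at most $q$ coordinates of $E^\top\lambda$ have magnitude at least $1/2$.

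\medskip\noindent\emph{Step 1: optimality conditions.}
Let $x\in\Sigma_s$, let $\lambda$ attain $F(x)$, and put $u=E^\top\lambda$. The origin is strictly feasible, so Lagrange multipliers exist. There are $t\ge0$ and a vector $\nu$ such that
\begin{equation}\label{eq:kkt}
Ex=t\lambda+E\big(t\phi'(u)+\nu\big),\qquad t\big(\Psi(\lambda)-q/8\big)=0,\qquad u_j\nu_j=|\nu_j|\ \text{ for all }j .
\end{equation}
Here $\phi'$ acts coordinatewise. In particular, $\nu_j=0$ unless $|u_j|=1$.

Call $(x,\lambda)$ a \emph{unit pair} if $x\in\Sigma_s$, $\lambda$ attains $F(x)$, and \eqref{eq:kkt} holds with $t=1$. For a unit pair, $\Psi(\lambda)=q/8$ and
\begin{equation}\label{eq:split}
x=\xi+\phi'(u)+\nu,\qquad E\xi=\lambda,\qquad|\supp\xi|\le s+q,\qquad\|\xi\|_2\le\frac{\sqrt q}{2a}.
\end{equation}
The first identity defines $\xi$. The support bound holds because $\phi'(u)+\nu$ vanishes where $|u_j|\le1/2$. The norm bound then follows from \eqref{eq:type}.

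\medskip\noindent\emph{Step 2: a unit pair has many large coordinates.}
For a unit pair, let $J(x):=\{j:|x_j|\ge\beta\}$. We claim that $|J(x)|\ge r$. Since $\|\lambda\|_2^2=\ls u,\xi\rs$,
\[
\frac q8=\Psi(\lambda)\le\sum_j\big(u_j\xi_j+\phi(u_j)\big).
\]
Each term is at most $|\xi_j|+H/4$. By \eqref{eq:split}, it also equals
\[
u_jx_j-\big(u_j\phi'(u_j)-\phi(u_j)\big)-|\nu_j|\le|x_j| .
\]
Use the first bound on $J(x)$ and the second elsewhere. If $|J(x)|<r$, we obtain
\[
\frac q8<s\beta+\frac{\sqrt{rq}}{2a}+\frac{Hr}4\le\frac q{32}+\frac q{32}+\frac q{16}=\frac q8,
\]
which is impossible.

\medskip\noindent\emph{Step 3: the sets and their scores.}
For $\mu\in\Lambda$, let $T_0(\mu):=\{j:|(E^\top\mu)_j|>3/4\}$. If there is a unit pair $(x',\lambda')$ with $\|\lambda'-\mu\|_2\le\rho$, fix one and set $T(\mu):=T_0(\mu)\cup J(x')$. Otherwise set $T(\mu):=T_0(\mu)$. In both cases $|T(\mu)|\le s+q$. Let $\sF:=\{T(\mu):\mu\in\Lambda\}$ and
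\[
F_T(z):=\sup\{|\ls\mu,Ez\rs|:\mu\in\Lambda,\ T(\mu)=T\}.
\]
These seminorms satisfy the stated upper bounds, and their maximum is $F$.

Fix $x\in\Sigma_s$ and $T\in\sF$ for which (a) fails. Fix $\mu$ with $T(\mu)=T$, and put $w:=E^\top\mu$ and $G:=F(x)-\ls\mu,Ex\rs$. It suffices to prove
\begin{equation}\label{eq:goal}
\|x_{T^c}\|_1\le H^7G .
\end{equation}
Indeed, (a) also fails for $-x$, so (b) follows from \eqref{eq:goal} applied to $\pm x$ and to all such $\mu$. Note that $|w_j|\le1$ for all $j$, and $|w_j|\le3/4$ outside $T$.

Take $\lambda,u,t,\nu$ as in \eqref{eq:kkt}. If $t=0$, then $E(x-\nu)=0$ and $|\supp(x-\nu)|\le s+q$, so $x=\nu$. Hence $F(x)=\|x\|_1$ and $G=\|x\|_1-\ls w,x\rs\ge\|x_{T^c}\|_1/4$, which proves \eqref{eq:goal}. If $t>0$, we may replace $x$ by $x/t$, since \eqref{eq:goal} is homogeneous. From now on, $(x,\lambda)$ is a unit pair.

\medskip\noindent\emph{Step 4: the case of a large gap.}
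We have $Ex=\nabla\Psi(\lambda)+E\nu$. As $\Psi$ is $1$-strongly convex and $\Psi(\mu)\le\Psi(\lambda)$,
\begin{equation}\label{eq:gap}
G=\ls\nabla\Psi(\lambda),\lambda-\mu\rs+\ls u-w,\nu\rs\ge\tfrac12\|\lambda-\mu\|_2^2+\tfrac14\|\nu_{T^c}\|_1 .
\end{equation}
By \eqref{eq:split}, $\|\xi\|_1\le\sqrt{(s+q)q}/(2a)\le k/(2a)\le Hk/2$. Also $\|\phi'(u)\|_1\le Hq\le Hk/4$. Therefore
\[
\|x_{T^c}\|_1\le Hk+4G .
\]
Since $k/q\le4\gamma=H/512$, we have
\[
4+\frac{2Hk}{\rho^2}=4+2400\cdot1024\,H^4\left(\frac kq\right)^3\le H^7 .
\]
So \eqref{eq:goal} holds if $G\ge\rho^2/2$.

\medskip\noindent\emph{Step 5: a small gap forces (a).}
Suppose $G<\rho^2/2$. Then $\|\lambda-\mu\|_2\le\rho$ by \eqref{eq:gap}. Hence a unit pair $(x',\lambda')$ was fixed in the definition of $T(\mu)$, and $|T|\ge r$ by Step~2. Write $u',\xi',\nu'$ for the vectors associated with that pair. We count the indices $j\in T$ with $x_j=0$ in three classes.

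The first class consists of those with $|u_j-w_j|\ge1/8$ or $|u'_j-w_j|\ge1/8$. By \eqref{eq:dual} with $J=T$, it has at most $128\rho^2$ elements.

The second class consists of the remaining ones that lie in $T_0(\mu)$. They satisfy $|u_j|\ge5/8$. Since $x_j=0$, and since $\phi'(u_j)$ and $\nu_j$ do not have opposite signs, $|\xi_j|\ge\phi'(5/8)=H/4$. This class therefore has at most
\[
\frac{16\|\xi\|_2^2}{H^2}\le\frac{4q}{a^2H^2}=\frac r8
\]
elements.

All other indices lie in $J(x')\setminus T_0(\mu)$ and satisfy $|u_j|,|u'_j|<7/8$. For them $\nu_j=\nu'_j=0$, and so
\[
\beta\le|x'_j-x_j|\le|\xi'_j-\xi_j|+2H|u'_j-u_j| .
\]
The vector $\xi'-\xi$ has at most $2s+2q$ nonzero coordinates and is mapped by $E$ to $\lambda'-\lambda$. Hence $\|\xi'-\xi\|_2\le2\rho/a\le2H\rho$. Moreover $\|(u'-u)_T\|_2\le2\rho$ by \eqref{eq:dual}. The third class thus has at most $(6H\rho/\beta)^2$ elements.

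In total,
\[
|T\setminus\supp x|\le\frac r8+\frac{37H^2\rho^2}{\beta^2}\le\frac r4\le\frac{|T|}4 .
\]
This is (a), which we assumed to fail. So $G\ge\rho^2/2$, and the proof is complete.
\end{proof}

\subsubsection{The induction}
Call $(s',q')$ a \emph{successor} of $(s,q)$ if $s'$ is an integer and
\[
1\le s'\le s-\frac{3q}{16H},\qquad q'=\min\Big\{\frac k4,\ q+\frac q{16H}\Big\}.
\]
Let $h(s,q)\ge1$ be the number of terms in the longest sequence of successors that starts with $(s,q)$.

\begin{lemma}\label{lem:induction}
Let $E$ have type $(s,q)$ and put $K_0:=H^{8h(s,q)}$. There is a seminorm $R_0\le K_0\|\cdot\|_1$ with the following property. For each $x\in\Sigma_s$ there is an index set $U$ with $|U|\le\frac43s+\frac k4$ such that, for all $z$,
\begin{equation}\label{eq:ind}
R_0(x+z)\ge R_0(x)+\|z_{U^c}\|_1-K_0\sqrt k\,\|Ez\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $s$. Take $\sF$ and $F_T$ from Lemma~\ref{lem:select}, and put $K':=K_0/H^8\ge1$. Call $T\in\sF$ \emph{terminal} if $|T|<r$ or $s-\frac34|T|<1$. When $s=1$, every $T$ is terminal. For a terminal $T$, let $R_T$ be the $\ell^1$-norm on $\bR^{T^c}$.

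For a non-terminal $T$, set $s':=\lfloor s-\frac34|T|\rfloor$ and $q':=\min\{k/4,q+r/4\}$. Then $(s',q')$ is a successor of $(s,q)$, and
\begin{equation}\label{eq:budget}
2s'+2q'+|T|\le2s+2q .
\end{equation}
Let $E^{(T)}$ consist of the columns of $E$ outside $T$, projected onto the orthogonal complement of the columns in $T$. For $z\in\bR^{T^c}$,
\[
\|E^{(T)}z\|_2=\min\{\|E(z+v)\|_2:\supp v\subset T\}.
\]
By \eqref{eq:budget}, $E^{(T)}$ has type $(s',q')$. Let $R_T$ be the seminorm that the induction hypothesis provides for it. Its constant is at most $K'$. In all cases, $0\le R_T\le K'\|\cdot\|_1$. With $L:=2H^7K'$, define the seminorm
\[
R_0(x):=\max_{T\in\sF}\big[LF_T(x)+R_T(x_{T^c})\big].
\]
Since $L+K'\le K_0$, we have $R_0\le K_0\|\cdot\|_1$.

Fix $x\in\Sigma_s$ and a set $T$ that attains the maximum. From $R_0(x)\ge LF(x)$ we get
\[
2H^7\big(F(x)-F_T(x)\big)\le\|x_{T^c}\|_1 .
\]
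If alternative (b) holds, this forces $x_{T^c}=0$. If (a) holds, then $|T|\ge r$ and $|\supp x\setminus T|\le s-\frac34|T|$. In either case, $x_{T^c}=0$ when $T$ is terminal, and $x_{T^c}$ is $s'$-sparse otherwise.

If $T$ is terminal, take $U:=T$, so that $|U|\le s+k/4$. Otherwise take $U:=T\cup U'$, where $U'$ is the set given by the induction hypothesis for $x_{T^c}$. Then $|U|\le|T|+\frac43s'+\frac k4\le\frac43s+\frac k4$. As $\|E^{(T)}z_{T^c}\|_2\le\|Ez\|_2$, both cases give
\[
R_T(x_{T^c}+z_{T^c})\ge R_T(x_{T^c})+\|z_{U^c}\|_1-K'\sqrt k\,\|Ez\|_2 .
\]
Adding $LF_T(x+z)\ge LF_T(x)-L\sqrt k\,\|Ez\|_2$ proves \eqref{eq:ind}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\alpha:=\gamma^{-1/2}$ and $q_0:=k/(4\gamma)$. We first check that $D/\sqrt2$ has type $(k,q_0)$. If $|\supp x|\le2k+2q_0$, write $x=x'+x''$, where $x'$ keeps the $2k$ largest coordinates. Then
\[
\|x''\|_2^2\le\frac{2q_0}{2k}\|x'\|_2^2=\frac{\alpha^2}4\|x'\|_2^2 .
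\]
Both parts are $2k$-sparse, so
\[
\frac\alpha{\sqrt5}\|x\|_2\le\alpha\|x'\|_2-\|x''\|_2\le\|Dx\|_2\le\|x'\|_2+\|x''\|_2\le\sqrt2\,\|x\|_2 .
\]
This implies \eqref{eq:type}, because $a=\alpha/4$.

Next we bound $h(k,q_0)$. The integer $s$ decreases strictly along successors, so $h(k,q_0)\le k$. The parameter $q$ is multiplied by $1+1/(16H)$ until it reaches $k/4$, which takes at most $\lceil17H\log\gamma\rceil$ steps. Afterwards $s$ drops by at least $3k/(64H)$ at each step, which can happen at most $22H$ times. Thus
\begin{equation}\label{eq:height}
h(k,q_0)\le\min\{k,\ C\gamma\log(2\gamma)\}.
\end{equation}

Apply Lemma~\ref{lem:induction} to $D/\sqrt2$. Fix $x\in\Sigma_k$ and the corresponding set $U$. The integer $b:=2k-|U|$ is at least $5k/12>k/4$. Given $z$, let $z'$ keep the coordinates in $U$ and the $b$ largest ones outside $U$, and let $z'':=z-z'$. By \eqref{eq:blocks} applied to $z_{U^c}$, both $\|z''\|_2$ and $\|Dz''\|_2$ are at most $2\|z_{U^c}\|_1/\sqrt k$. Since $\alpha\|z'\|_2\le\|Dz\|_2+\|Dz''\|_2$, we get
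\[
\alpha\sqrt k\,\|z\|_2\le\sqrt k\,\|Dz\|_2+4\|z_{U^c}\|_1 .
\]
Together with $\|z\|_1\le\sqrt{2k}\,\|z\|_2+\|z_{U^c}\|_1$, this gives
\begin{equation}\label{eq:convert}
\alpha\big(\|z\|_1+\sqrt k\,\|z\|_2\big)\le3\sqrt k\,\|Dz\|_2+11\|z_{U^c}\|_1 .
\end{equation}
Set
\[
R:=\|\cdot\|_1+\frac{22}\alpha R_0,\qquad K:=\frac{22K_0+6}\alpha .
\]
Then $R$ is a norm and $\|\cdot\|_1\le R\le K\|\cdot\|_1$. Inequalities \eqref{eq:ind} and \eqref{eq:convert}, with $\|x+z\|_1\ge\|x\|_1-\|z\|_1$, give \eqref{eq:main}. The bound \eqref{eq:K} follows from \eqref{eq:height}. Finally, \eqref{eq:main} shows that every descent vector satisfies $\|z\|_2\le K\|Dz\|_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Put $z:=x^*-x_0$ and $\omega:=\|z\|_2+\|z\|_1/\sqrt k$. Cut $z$ into blocks $z^i$ of size $k$ as in \eqref{eq:blocks}, so that $\sum_i\|z^i\|_2\le\omega$. By \eqref{eq:close}, every principal $2k\times2k$ submatrix of $D^\top D-M^\top M$ has operator norm at most $1/(4K^2)$. Expanding over pairs of blocks yields $\|Dz\|_2^2\le\|Mz\|_2^2+\omega^2/(4K^2)$. Hence $K\|Dz\|_2\le2K\varepsilon+\omega/2$.

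Let $x\in\Sigma_k$ satisfy $\|x_0-x\|_1=\sigma_k(x_0)$. From $R(x_0+z)\le R(x_0)$ and $R\le K\|\cdot\|_1$ we get $R(x+z)-R(x)\le2K\sigma_k(x_0)$. On the other hand, \eqref{eq:main} gives $R(x+z)-R(x)\ge\sqrt k\,(\omega/2-2K\varepsilon)$. The result follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

\subsubsection{The matrix}
Put $\theta:=(2d)^{-1/2}$ and $p:=4k$. We define rooted trees $\sG_\ell$ with weighted edges. The tree $\sG_0$ is a single vertex. For $\ell\ge1$, the tree $\sG_\ell$ consists of vertices $v_1,\dots,v_d$ and $d$ disjoint copies of $\sG_{\ell-1}$, and its root is $v_d$. The root of the $t$-th copy is a child of $v_t$, with weight $\theta$. For $t\ge2$, the vertex $v_{t-1}$ is also a child of $v_t$, with weight $1$. We work with $\sG:=\sG_{k-2}$.

An \emph{index over a vertex $v$} is a labeling of the subtree rooted at $v$, including $v$ itself, by elements of $\{1,\dots,p\}$. The coordinates of $\bR^n$ are the indices over all vertices of $\sG$, and $(e_i)$ is the canonical basis. An index $i$ over $v$ restricts to an index over each child of $v$. We call these restrictions the children of $i$. Define a linear map $W$ by
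\[
We_i:=\sum_{j\text{ child of }i}(\text{weight of the corresponding edge})\,e_j .
\]
It is nilpotent. A \emph{group} is a set of $p$ indices over the same vertex $v$ that differ only in the label of $v$. The groups partition the indices, and all members of a group have the same children. Let $Q$ be the orthogonal projection that subtracts the mean on each group. Set
\[
D_0:=Q(I-W)^{-1},
\]
and let $D$ be the normalized multiple of $D_0$. For a group $g$, put $\bar e_g:=p^{-1}\sum_{i\in g}e_i$. Since $Q\bar e_g=0$,
\begin{equation}\label{eq:kernel}
\bar e_g-We_i=(I-W)\bar e_g\in\ker D\qquad\text{for every }i\in g .
\end{equation}

\begin{lemma}\label{lem:cond}
We have $\gamma(D)\le72k^2d$.
\end{lemma}

\begin{proof}
For an index $i$ over $v$, the vector $(I-W)^{-1}e_i=\sum_{j\ge0}W^je_i$ has exactly one nonzero coordinate over each vertex of the subtree of $v$, and no others. That coordinate is the product of the weights on the path from $v$. At the root of a copy of $\sG_\ell$, the squared norm $c_\ell$ of this vector satisfies $c_0=1$ and
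\[
c_\ell=d(1+\theta^2c_{\ell-1})=d+c_{\ell-1}/2 .
\]
At the vertex $v_t$ of that copy, it equals $tc_\ell/d$. So it never exceeds $2d$.

Let $x\in\Sigma_{2k}$ and $w:=(I-W)^{-1}x$. Then
\[
\|D_0x\|_2^2\le\|w\|_2^2\le2d\|x\|_1^2\le4kd\|x\|_2^2 .
\]
The part $w^v$ of $w$ over any vertex $v$ has at most $2k=p/2$ nonzero coordinates. The Cauchy--Schwarz inequality on each group therefore gives $\|Qw\|_2^2\ge\|w\|_2^2/2$. The part of $Ww$ over a child of $v$ has Euclidean norm at most $\|w^v\|_1\le\sqrt{2k}\,\|w^v\|_2$, and $v$ has at most two children. Thus $\|Ww\|_2\le2\sqrt k\,\|w\|_2$ and $\|x\|_2\le3\sqrt k\,\|w\|_2$. It follows that $\|D_0x\|_2^2\ge\|x\|_2^2/(18k)$.
\end{proof}

\subsubsection{The obstruction}
Let $P:\bR^n\to\bR$ be sublinear. For a vector $e$, its directional derivative at $e$ is
\[
P_e(x):=\lim_{t\to\infty}\big[P(te+x)-tP(e)\big].
\]
The bracket is nonincreasing in $t\ge0$. The function $P_e$ is finite and sublinear, and
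\begin{equation}\label{eq:deriv}
P_e\le P,\qquad P(e+x)\ge P(e)+P_e(x),\qquad P_e(x+te)=P_e(x)+tP(e)\quad(t\in\bR).
\end{equation}
Fix $\eta>0$. Call $P$ \emph{$s$-sharp} if
\[
P(x+z)\ge P(x)+\eta\|z\|_2\qquad\text{for all }x\in\Sigma_s,\ z\in\ker D .
\]
If $P$ is $s$-sharp and $e\in\Sigma_1$, then $P_e$ is $(s-1)$-sharp: apply the definition at $te+x$ and let $t\to\infty$.

\begin{lemma}\label{lem:pebble}
Let $P$ be sublinear and $(\ell+1)$-sharp. Over the root of any of the copies of $\sG_\ell$ used to build $\sG$, there is an index $i$ with
\[
P(e_i)\ge b_\ell:=(d\theta)^\ell\eta/\sqrt p .
\]
\end{lemma}

\begin{proof}
We use induction on $\ell$. The $p$ indices over a leaf form a group without children, so the sum of their basis vectors lies in $\ker D$. Hence $\sum_iP(e_i)\ge P(\sum_ie_i)\ge\eta\sqrt p$, which settles $\ell=0$.

Let $\ell\ge1$. For $t=1,\dots,d$, we find an index $i_t$ over $v_t$ with $P(e_{i_t})\ge t\theta b_{\ell-1}$. Put $e:=0$ if $t=1$, and $e:=e_{i_{t-1}}$ otherwise. The function $P_e$ is $\ell$-sharp. By the induction hypothesis, there is an index $j$ over the root of the $t$-th copy of $\sG_{\ell-1}$ with $P_e(e_j)\ge b_{\ell-1}$. By \eqref{eq:deriv}, the vector $x:=e+\theta e_j$ satisfies
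\[
P(x)\ge P(e)+\theta P_e(e_j)\ge t\theta b_{\ell-1}.
\]
Let $g$ be the group over $v_t$ whose children are $j$ and, if $t\ge2$, $i_{t-1}$. By \eqref{eq:kernel}, $\bar e_g-x\in\ker D$. Since $x\in\Sigma_2$ and $\ell+1\ge2$, sharpness gives $P(\bar e_g)\ge P(x)$. By convexity, some $i_t\in g$ has $P(e_{i_t})\ge P(\bar e_g)$. Taking $t=d$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The bound on $\gamma(D)$ is Lemma~\ref{lem:cond}. Let $R\in\sC$. Comparing $R(0)$ and $R(e_i)$ shows that $e_i$ or $-e_i$ is a descent vector, so $A_D(R)\le1$. Suppose $0<\epsilon<A_D(R)$, and consider the cone $Z:=\{z:\|Dz\|_2\le\epsilon\|z\|_2\}$. Then $R(x+z)>R(x)$ for all $x\in\Sigma_k$ and $z\in Z\setminus\{0\}$. In particular $R$ is not constant, since $\ker D\ne\{0\}$.

Following the idea of \cite[Lemma 2.1]{TG}, let $N$ be the gauge of the closed convex set $\{R\le R(0)+1\}$. This set is a neighborhood of $0$. It is not the whole space, because a nonconstant convex function is unbounded above. So $N$ is finite, nonnegative, sublinear and not identically zero. We claim that
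\begin{equation}\label{eq:gauge}
N(x+z)\ge N(x)\qquad\text{for all }x\in\Sigma_k,\ z\in Z .
\end{equation}
This is clear if $N(x)=0$ or $z=0$. Otherwise, rescale $x$ and $z$ so that $N(x)=1$. Then $R(x+z)>R(x)=R(0)+1$, and hence $N(x+z)>1$.

Multiply $N$ by a constant so that its maximum over the vectors $\pm e_i$ is $1$, and let $e$ be one of these vectors with $N(e)=1$. Then $N\le\|\cdot\|_1$. Put $\eta:=\epsilon/2$. For $z\in\ker D$, the vector $z':=z-\eta\|z\|_2\,e$ satisfies $\|Dz'\|_2\le\eta\|z\|_2$ and $\|z'\|_2\ge\|z\|_2/2$. Thus $z'\in Z$. For $x\in\Sigma_{k-1}$, apply \eqref{eq:gauge} at $te+x$ and let $t\to\infty$. With \eqref{eq:deriv}, this gives
\[
N_e(x)\le N_e(x+z')=N_e(x+z)-\eta\|z\|_2 .
\]
So $N_e$ is $(k-1)$-sharp. Lemma~\ref{lem:pebble} with $\ell=k-2$ provides an index $i$ such that
\[
1\ge N(e_i)\ge N_e(e_i)\ge\left(\frac d2\right)^{(k-2)/2}\frac\epsilon{4\sqrt k}.
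\]
Letting $\epsilon$ increase to $A_D(R)$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Both lower bounds follow from \eqref{eq:K}. For $\gamma\ge72^2$, apply Theorem~\ref{th:lower} with $d=8$ and $k=\lfloor\sqrt\gamma/24\rfloor$. It gives $\gamma(D)\le\gamma$ and a margin of at most $16\sqrt k\,2^{-k}$ for every $R\in\sC$. For smaller $\gamma$, use the bound $A_D(R)\le1$.

Now let $k\ge3$ and $\gamma\ge Ck^4$ with $C$ large. Take $d=\lfloor\gamma/(72k^2)\rfloor$, so that $d/2\ge\sqrt\gamma$. As $k-2\ge k/3$, Theorem~\ref{th:lower} gives $A^*(k,\gamma)\le4\sqrt k\,\gamma^{-k/12}\le\gamma^{-k/24}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:other}}

\begin{proof}[Proof of Theorem~\ref{th:rip}]
\emph{Lower bound.} Normalizing $D$ does not change $\Sigma=D\Sigma_k$. Take $R$ and $K$ from Theorem~\ref{th:main}, and define the norm $\bar R(f):=\min\{R(x):Dx=f\}$ on $\sH$. If $\delta(\Phi)\le1/(4K^2)$, then $M:=\Phi D$ satisfies \eqref{eq:close}. Let $x\in\Sigma_k$ and $f\in\ker\Phi$ satisfy $\bar R(Dx+f)\le\bar R(Dx)$. Then $Dx+f=Dx'$ for some $x'$ with $R(x')\le R(x)$ and $Mx'=Mx$. Corollary~\ref{cor:stable} with $\varepsilon=0$ gives $x'=x$, so $f=0$. Hence $\delta^{sharp}_\Sigma(\bar R)\ge1/(4K^2)$.

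\emph{Upper bound.} By Corollary~\ref{cor:law}, there are $k$, a normalized $D$ with $\gamma(D)\le\gamma$, and $0<\epsilon\le Ce^{-c\sqrt\gamma}$ such that $A_D(R)<\epsilon$ for all $R\in\sC$. Put $\tau^2:=\epsilon/\sqrt\gamma$ and $\tilde Dx:=(Dx,\tau x)$. Then $\gamma(\tilde D)\le\gamma$.

Let $\tilde R$ be convex on the range of $\tilde D$. The convex function $\tilde R\circ\tilde D$ has a nonzero descent vector $z$ on $\Sigma_k$ with $\|Dz\|_2\le\epsilon\|z\|_2$. So $f:=\tilde Dz$ belongs to $\sT_{\tilde R}(\tilde D\Sigma_k)$, and $\|f\|_2\ge\tau\|z\|_2>0$. For $x\in\Sigma_{2k}$ we have $\|x\|_2\le\sqrt\gamma\,\|Dx\|_2$, and therefore
\[
|\ls f,\tilde Dx\rs|\le\epsilon\|z\|_2\|Dx\|_2+\tau^2\|z\|_2\|x\|_2\le\frac{2\epsilon}\tau\|f\|_2\|\tilde Dx\|_2 .
\]
The projection $\Phi:=I-\Pi_f$ annihilates $f$, and this inequality shows that $\delta(\Phi)\le4\epsilon^2/\tau^2=4\epsilon\sqrt\gamma$. The factor $4\sqrt\gamma$ is absorbed by changing $C$ and $c$.
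\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
(i) By \cite[Theorem 10.11]{FR}, if $\ell^1$ minimization with an $m\times n$ matrix recovers all $2s$-sparse vectors, then $m\ge\frac s{\log9}\log\frac n{4s}$. Rescaling the columns gives the same bound for every weighted $\ell^1$-norm. With $s=k/2$, this proves the first claim. For the second, choose a normalized $m\times n$ matrix $D$ in which any $2k$ columns are independent. The norm of Theorem~\ref{th:main} gives uniform recovery on an open ball around $D$, and this ball has positive Gaussian measure.

(ii) It suffices to bound $\gamma(G)$ for a standard Gaussian matrix $G$. We have $\log\binom n{2k}\le2m/\kappa$. Each $m\times2k$ submatrix has operator norm at most $2\sqrt m+\zeta$, except with probability $e^{-\zeta^2/2}$ \cite[Theorem 9.26]{FR}. So, with probability at least $1-e^{-m}$, all these norms are at most $b\sqrt m$, where $b:=2+\sqrt{2+4/\kappa}$.

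Let $0<t<1/4$. On each support of size $2k$, take a $(t/b)$-net of the unit sphere with at most $(3b/t)^{2k}$ points. A fixed unit vector $x$ satisfies $\|Gx\|_2\le2t\sqrt m$ with probability at most $(4t)^m$. The probability that this happens at some point of the nets is at most
\[
e^{2m/\kappa}(12b)^m\,t^{m-2k}.
\]
Since $m-2k\ge\kappa m/(2+\kappa)$, this is at most $e^{-m}$ for some $t$ that depends only on $\kappa$. Outside the two exceptional events, $t\sqrt m\le\|Gx\|_2\le b\sqrt m$ for all unit vectors $x\in\Sigma_{2k}$. Hence $\gamma(G)\le(b/t)^2$.
\end{proof}

\end{document}
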